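\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[sort,compress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A Sharp Lookahead Threshold for Dynamic Matching Markets with a Flat Grid Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of the future a matching market must see to compete with the oracle. Unit loads with individual deadlines and criticalities are served by free, intermittent renewable supply or by the grid at a flat price, without network constraints. Performance is measured by the welfare loss, which is the grid bill plus the cost of waiting. Suppose that loads can wait at most $L$ periods and that the supply and loads of the next $H$ periods are known. We prove that a finite ratio of online loss to oracle loss can be guaranteed if and only if $H\ge L-1$. In that range, a randomized polynomial-time algorithm has ratio $\gamma/(1-e^{-\gamma})$ on every input, where $\gamma=(H+1)/(H-L+2)$. This tends to $e/(e-1)$ as $H/L$ grows, and no finite lookahead beats $e/(e-1)$. Both lower bounds hold for i.i.d.\ markets with a known distribution. We also treat markets without lookahead. If waiting one period past its deadline would cost each load at least a fraction $\varphi\in(0,1]$ of the grid price, the best ratio is of order $1/\varphi$, and it equals $e/(e-1)$ for $\varphi=1$. For unrestricted loads, if the oracle is known to lose at most a fraction $\varepsilon$ of the total value in expectation, the best online guarantee is a fraction of order $\sqrt\varepsilon$.
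\end{abstract}

\section{Introduction}
A distribution system with local solar or wind generation can reduce its purchases from the grid by asking some customers to wait. Waiting has a cost, however, and the supply that a customer waits for may never arrive. A market platform must decide which loads to hold back, and when to give up on them and buy.

Muthirayan, Parvania and Khargonekar \cite{mpk} modeled this problem as a dynamic matching market. Each load has a deadline and a \emph{criticality}, the amount by which its willingness to pay falls in each period. They asked how close an online algorithm can come to an oracle that knows all supply and demand. The two load parameters make this difficult because they can conflict: the load that is most costly to delay need not be the one that is due first.

\subsection{Related Work}
The guarantees in \cite{mpk} concern i.i.d.\ supply and arrivals with means $\mu_s,\mu_n$ and combined standard deviation $\sigma$. The welfare ratio is at least $1-O(\sigma)$ when $\mu_n<\mu_s$. Otherwise the bound has an extra term $O(\mu_n-\mu_s)$ and needs an ordering assumption on the criticalities. The sequel \cite{majidi} trains matching policies by reinforcement learning and evaluates them numerically. Neely et al.\ \cite{neely} allocate renewable energy to delay-tolerant demand, with additive guarantees against a frame-by-frame benchmark. Competitive algorithms with lookahead are known for switching microgrid generators \cite{chase} and identical servers \cite{luchen}. The latter work reaches $e/(e-1)$ without lookahead by splitting the problem into independent ski-rental problems. These switching models have no loads with individual deadlines and waiting costs.

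In scheduling terms, the market has unit jobs, time-varying capacity and a uniform rejection penalty. Bansal et al.\ \cite{bbcd} obtain ratio $2$ for flow time plus a uniform penalty, with general job sizes, and extend some of their results to weights and varying speeds. Arbitrary weights and penalties are treated with extra speed in \cite{bbcd,chan}. The lookahead needed for admission control has been studied in asymptotic regimes of Markovian queues and loss systems \cite{ssx,xu,bray}. We know of no earlier finite cost ratio for arbitrary supply with both individual deadlines and individual waiting costs.

Several of our tools have precedents. Randomizing a threshold with an exponential density comes from ski rental and TCP acknowledgment \cite{kmmo,kkr}. Following the optimum of the input seen so far appears in \cite{kp,lcp}, and \cite{kp} uses nested optimal matchings. Staggered planning horizons appear in \cite{afhc}. Choosing artificial deadlines and then serving the earliest first is used offline in \cite{bp}. Our contribution is to show that such deadlines, read from many mutually inconsistent plans, together require no more grid energy than the final plan alone.

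\subsection{Contribution and Paper Structure}
We compare the welfare that an algorithm loses with the welfare that the oracle loses on the same input. Throughout, loads have unit size, the grid price is flat, and there are no network constraints, as in \cite{mpk}.

Theorem~\ref{thm:main} is the main result. If loads can wait up to $L$ periods, then exact knowledge of the next $L-1$ periods gives a finite loss ratio on all inputs. With one period less, no finite ratio is possible, even in i.i.d.\ markets with a known distribution. Lookahead $2L-2$ gives a ratio below $2.32$, and the best ratio tends to $e/(e-1)\approx1.58$, rather than to $1$, as the lookahead grows.

Theorems~\ref{thm:soft} and~\ref{thm:root} return to the setting of \cite{mpk}, which has no lookahead. The first gives the best ratio, up to a constant factor, when every load loses a fixed share of its value over its window. This includes the load model of \cite{majidi} with a positive decay parameter. The second gives a tight square-root law for unrestricted loads, given a bound on the oracle's expected loss.

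Section II describes the market. Section III presents the algorithms and theorems. Section IV examines the three markets behind the lower bounds, and Section V concludes. The proofs are in the appendices.

\section{Generation and Flexible Load Models}
\subsection{Supply Model}
In period $t=1,2,\dots$ there are $S_t\in\{0,1,2,\dots\}$ units of renewable supply. They are free and can be used only in that period. We write $S[s,t]=S_s+\dots+S_t$. Grid supply is unlimited and costs $c>0$ per unit.

\subsection{Flexible Load Model}
There are $N$ loads, of which $n_t$ arrive in period $t$. Load $k$ has arrival time $a^k$, deadline $d^k\ge a^k$ and criticality $b^k\ge0$. It must receive one unit in some period $t\in[a^k,d^k]$, and its utility is then
\[
\pi^k_t=c-f^k(t),\qquad f^k(t)=b^k(t-a^k).
\]
We set $f^k(t)=0$ for $t<a^k$ and call $d^k-a^k$ the \emph{window} of the load. The model of \cite{mpk} requires $\pi^k_t>0$ up to the deadline. Our algorithms do not need this, and all our lower bounds respect it.

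An \emph{input} lists the supply and the loads of every period, with $S_t=n_t=0$ after some period $T$. A market is \emph{i.i.d.}\ if the data of periods $1,\dots,T$ are independent and identically distributed. The algorithms below assume no distribution and need not know $T$.

\section{Online Matching Algorithms}
An algorithm has \emph{lookahead} $H\ge0$ if its decisions in period $t$ depend only on the data of periods up to $t+H$ and on its own random choices. The input does not depend on those choices.

Suppose that algorithm $M$ serves load $k$ in period $t^k$ and buys $G$ units from the grid. Its social welfare is $W[M]=cN-\Lambda[M]$, where
\[
\Lambda[M]=cG+\sum_k f^k(t^k)
\]
is its \emph{loss}. The oracle $M_o$ knows the whole input and minimizes the loss.

\begin{definition}
An algorithm $M$ has \emph{loss ratio} $\Gamma$ on a class of inputs if $\E\Lambda[M]\le\Gamma\Lambda[M_o]$ for every input in the class.
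\end{definition}

\begin{definition}
The \emph{relative loss} of $M$ in a random market is $\E\Lambda[M]/(c\,\E N)$. That of the oracle is denoted by $\varepsilon_o$.
\end{definition}

A loss ratio controls the deviation from optimality studied in \cite{mpk}. For every distribution on the class with $\varepsilon_o<1$, it gives
\begin{equation}\label{eq:cr}
\frac{\E W[M]}{\E W[M_o]}\ge1-(\Gamma-1)\frac{\varepsilon_o}{1-\varepsilon_o}.
\end{equation}

To compare this with a bound in terms of $\sigma$, take an i.i.d.\ market with $S_t$ independent of $n_t$, so that $\sigma^2$ is the variance of $n_t-S_t$. Serving every load on arrival earns $c\,\E\min\{n_t,S_t\}\ge c(\min\{\mu_n,\mu_s\}-\sigma/2)$ per period. A deviation of $O(\sigma)$ is therefore possible without using flexibility at all. The same calculation gives $\varepsilon_o\le\sigma/(2\mu_n)$ when $\mu_n\le\mu_s$. In that scenario \eqref{eq:cr} recovers the linear rate, and it improves whenever flexibility allows the oracle to lose less. When $\mu_n>\mu_s$, the loss includes the unavoidable deficit, so \eqref{eq:cr} retains an offset.

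Our first two algorithms solve planning problems in which the grid price is replaced by a \emph{shadow price} $z\ge0$.

\begin{definition}
A \emph{$u$-plan} gives each load with $a^k\le u$ one of the following options, with a corresponding \emph{exit time} $x^k$:
\begin{itemize}
\item a renewable unit of a period $t\in[a^k,\min\{d^k,u\}]$, with $x^k=t$;
\item the grid, with $x^k=a^k$;
\item deferral, allowed only if $d^k>u$, with $x^k=u+1$.
\end{itemize}
No unit is used twice. If $R$ is the set of loads sent to the grid, the plan costs $z|R|+\sum_kf^k(x^k)$. The least cost is $J_u(z)$, with $J_u(z)=0$ for $u\le0$.
\end{definition}

Lemma~\ref{lem:nest} in Appendix A shows that the grid decisions of an optimal plan never have to be withdrawn when the horizon grows. We can therefore choose optimal plans $P_1,P_2,\dots$ whose grid sets satisfy
\begin{equation}\label{eq:nest}
\emptyset=R_0\subseteq R_1\subseteq R_2\subseteq\cdots.
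\end{equation}
To find $P_u$, send $R_{u-1}$ to the grid and solve an assignment problem for the other loads, breaking ties by a fixed rule. This takes polynomial time and uses only the data up to period $u$. Let $x^k_u$ denote the exit time of load $k$ in $P_u$.

\subsection{Online Algorithm for the Case $H\ge L-1$}
Let all windows be at most $L\ge1$, and put
\[
m=H-L+2,\qquad \gamma=\frac{H+1}{m}.
\]
Successive plans may disagree completely about which loads should wait. Algorithm $M_F$ consults every $m$th plan, and \emph{it allows a load to wait through a period whenever the plan responsible for that period has the load waiting}.

\begin{algorithm}[!th]
\caption{\bf Matching Algorithm $M_F$}
\begin{enumerate}
\item Draw $z\in(0,c)$ with density proportional to $e^{\gamma z/c}$. Independently draw $\theta$ uniformly from $\{0,\dots,m-1\}$. Periods congruent to $\theta$ modulo $m$ are \emph{review periods}. Let $\bar t$ be the first review period at or after $t$.
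\item When load $k$ arrives, give it the \emph{cutoff}
\[
\tau^k=\max\bigl(\{a^k\}\cup\{t+1: a^k\le t<d^k,\ x^k_{\bar t}>t\}\bigr).
\]
\item In each period, give the renewable units to the waiting loads in order of increasing cutoff. Serve from the grid every remaining load whose cutoff is the current period.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
{\it Consider the inputs whose windows are at most $L\ge1$, and algorithms with lookahead $H\ge0$.
\begin{enumerate}
\item[(a)] If $H\ge L-1$, then on every input
\[
\E\Lambda[M_F]\le\frac{\gamma}{1-e^{-\gamma}}\,\Lambda[M_o].
\]
This also holds for arbitrary nondecreasing waiting costs $f^k$ with $f^k(a^k)=0$.
\item[(b)] If $H\le L-2$, no algorithm has a finite loss ratio.
\item[(c)] For every $H$, no algorithm has a loss ratio below $e/(e-1)$.
\end{enumerate}
The lower bounds (b) and (c) hold even for long-run expected losses in i.i.d.\ markets with a known distribution, supply independent of the loads, $\mu_n<\mu_s$, and arbitrarily small $\sigma$.}
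\end{theorem}

Appendix A contains the proof. The ratio in (a) is below $L+1$ at $H=L-1$ and below $2.32$ for $H\ge2L-2$. It is $e/(e-1)+O(L/H)$ as $H/L\to\infty$. For $L=1$ it is exactly optimal and needs no lookahead. Neither the ratio nor the required lookahead depends on the criticalities, the price or the size of the market.

Part (a) also covers a lossless battery of integer capacity $B$ with no rate limit, which starts and ends full. Add to each period $B$ renewable units and $B$ loads with window $1$ and criticality $0$. The number of these loads left waiting is the depth of discharge.

The guarantee degrades linearly with forecast error.

\begin{corollary}\label{cor:err}
{\it Let $H\ge L-1$. Suppose that the data of each period are forecast $H$ periods ahead, with windows at most $L$. Suppose also that the forecast sequence becomes the true input after $\mathcal E$ insertions or deletions of renewable units and loads. Then an online algorithm has expected loss at most $\frac{\gamma}{1-e^{-\gamma}}(\Lambda[M_o]+c\,\mathcal E)$.}
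\end{corollary}

\subsection{Online Algorithms for the Case $H=0$}
The obstruction in Theorem~\ref{thm:main}(b) is a load that waits cheaply and then suddenly falls due. It is removed if, for a known $\varphi\in(0,1]$,
\begin{equation}\label{eq:soft}
b^k(d^k-a^k+1)\ge\varphi c\quad\text{for all }k.
\end{equation}
The loads of \cite{majidi} have $b^k=\varphi c/(d^k-a^k)$ and satisfy this condition. The case $\varphi=1$ includes customers who will wait for as long as their utility stays positive. Inflexible loads are also allowed, since a load with window $0$ can be assigned $b^k=c$.

Algorithm $M_P$ \emph{keeps waiting exactly those loads that the current optimal plan defers}. It ranks loads by decreasing criticality, with ties broken in a fixed order.

\begin{algorithm}[!th]
\caption{\bf Matching Algorithm $M_P$}
\begin{enumerate}
\item At the start, draw $z\in(0,\varphi c)$ with density proportional to $e^{z/c}$.
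\item In period $t$, compute $R_t$ as in \eqref{eq:nest}, ignoring deadlines.
\item Replay periods $1,\dots,t$ without the loads of $R_t$, giving each renewable unit to the highest-ranked waiting load. Let $Q_t$ be the set left waiting at the end.
\item In the actual market, serve every present load outside $Q_t$. Use renewable units first and then the grid.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:soft}
{\it On inputs satisfying \eqref{eq:soft}, with windows of any length, $M_P$ meets all deadlines and has loss ratio $1/(1-e^{-\varphi})$. No algorithm without lookahead has a loss ratio below
\[
\max\Bigl\{\frac{e}{e-1},\frac1{2\varphi}\Bigr\}
\]
on this class. In particular, $M_P$ is optimal for $\varphi=1$.}
\end{theorem}

Appendix B contains the proof. The two bounds differ by a factor of less than $2.4$ for every $\varphi$. Moreover, $M_P$ does not need the assumption of truthful reports made in \cite{mpk}. It never uses deadlines, and payments of the standard form \cite{myerson} elicit the criticalities.

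\begin{corollary}\label{cor:truth}
{\it Suppose that arrivals are observed, criticalities are positive, and service at any time $t>d^k$ is worth at most $c-f^k(t)$ to load $k$. Then $M_P$ admits payments, computable at the time of service, under which truthful reporting of criticality is a dominant strategy. Under \eqref{eq:soft}, truthful loads have nonnegative net utility. The payments need not balance the platform's budget.}
\end{corollary}

For unrestricted loads, a finite loss ratio is impossible without lookahead, but a weaker guarantee survives. Given $\varepsilon\in(0,1)$, let $M_C$ give load $k$ the largest cutoff $\tau^k\le d^k$ with $f^k(\tau^k)\le c\sqrt\varepsilon$, and then follow step 3 of $M_F$.

\begin{theorem}\label{thm:root}
{\it Let $\varepsilon\in(0,1)$. In every random market with $\varepsilon_o\le\varepsilon$, algorithm $M_C$ has relative loss at most $2\sqrt\varepsilon$. There is an i.i.d.\ market with $\varepsilon_o\le\varepsilon$ and windows at most $2$ in which every algorithm without lookahead has relative loss at least $\sqrt\varepsilon/5$. In this market, the supply and loads of a single period are dependent.}
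\end{theorem}

Appendix C contains the proof.

\section{Case Study}
We examine three markets analytically. Table~\ref{tab} lists bounds on their expected losses, which are derived in Appendix D. The online bounds apply to randomized algorithms that know the distribution and $T$.

\emph{Market I: a backlog that can be passed on.} Let $r\ge2$ be an integer and $p=1/r$. Put $n_t=1+\xi_t$ and $S_t=1+\zeta_t$, where all $\xi_t$ and $\zeta_t$ are independent Bernoulli variables with means $p^2$ and $p$, respectively. Every load has criticality $pc$ and the same window $\ell\in\{1,\dots,r-1\}$. A backlog can be handed from one customer to the next, so it can outlast any fixed lookahead.

\emph{Market II: deadline against criticality.} Let $L\ge2$, $0<q<1/L$ and $\eta=q^L/L$. Each period is independently of one of three kinds.
\begin{itemize}
\item With probability $\eta$ it has one unit and a \emph{pair} of loads. Load $A$ has window $L-1$ and criticality $0$. Load $B$ has window $L$ and criticality $qc$.
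\item With probability $q$ it is \emph{blocked}. In version 1, it has one unit and one load with window $0$. In version 2, it has no unit and no load.
\item Otherwise it is \emph{open}, with one unit and no load.
\end{itemize}
The right choice between $A$ and $B$ can depend on the period $L-1$ steps ahead.

\emph{Market III: many time scales.} Fix $\varphi\in(0,1]$ and an integer $n\ge1$, and put $K=n+1$, $D=K4^n+1$ and $T=D+n$. For $j=0,\dots,n$ let
\[
a^j=D-K4^{n-j},\quad d^j=D+j,\quad b^j=\frac{\varphi c}{d^j-a^j+1}.
\]
Input $i$ consists of loads $0,\dots,i$ and one unit in each of the periods $a^1,\dots,a^i,d^i$. The market draws $i$ uniformly from $\{1,\dots,n\}$. It satisfies \eqref{eq:soft} but is not i.i.d.

\begin{table*}[t]
\centering
\caption{Expected Loss in the Three Markets}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Market & Lookahead & Oracle, at most & Any online algorithm, at least\\
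\hline
I & any $H$ & $cp^2\,[(1-(1-p)^r+p)\,T+r]$ & $cp^2\,(1-(H+1)p)\,T$\\
\hline
II (either version) & $H\le L-2$ & $c\eta\,[(L+2)q^L\,T+L]$ & $c\eta\,q^{L-1}\,(T-L)$\\
\hline
III & $H=0$ & $2\varphi c$ & $c\,(1-(1+2/\varphi)/n)$\\
\hline
\end{tabular}
\end{table*}

\section{Conclusion}
For unit loads with windows at most $L$ and a flat grid price, lookahead $L-1$ is necessary and sufficient for a finite loss ratio. As the lookahead grows, the best ratio tends to $e/(e-1)$. The same constant is optimal without lookahead when customers will wait for as long as their utility stays positive.

We have not determined the exact ratio at finite $H\ge L-1$ when $L\ge2$. In particular, we do not know whether the best ratio at $H=L-1$ stays bounded as $L$ grows. Time-varying prices, charging-rate limits and line constraints are outside our results.

\section*{Appendix A: Proof of Theorem~\ref{thm:main}}
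For part (a) we assume only that each $f^k$ is nondecreasing and vanishes up to $a^k$. We begin with three lemmas.

\begin{lemma}\label{lem:nest}
{\it For every optimal $(u-1)$-plan $P$, there is an optimal $u$-plan that sends to the grid every load that $P$ does.}
\end{lemma}
\begin{IEEEproof}
Say that a load \emph{agrees} in two plans if it has the same unit in both or goes to the grid in both. Choose an optimal $u$-plan $P'$ in which as many loads as possible agree with $P$. Suppose that load $k_0$ goes to the grid in $P$ but not in $P'$.

Form a chain as follows. If $P'$ gives $k_i$ a unit that $P$ also uses, let $k_{i+1}$ be its user in $P$. Otherwise stop. No load repeats, because $k_{i+1}$ determines $k_i$ and $k_0$ has no unit in $P$. The chain therefore ends at a load $k_j$ whose option in $P'$ is the grid, deferral, or a unit unused by $P$.

Exchange the options of $k_0,\dots,k_j$ between the two plans. In the new $P'$, load $k_0$ goes to the grid and each $k_{i+1}$ takes the unit released by $k_i$, so this is a $u$-plan. In the new $P$, each $k_i$ with $i<j$ takes the unit released by $k_{i+1}$, and $k_j$ takes its option from $P'$. If that option is deferral or a unit of period $u$, we defer $k_j$ in the new $P$. This is allowed because $d^{k_j}\ge u$, and its cost $f^{k_j}(u)$ is at most that of the option. The new $P$ is thus a $(u-1)$-plan.

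The sum of the two costs has not increased. Since $P$ was optimal, the new $P'$ is optimal. All loads of the chain now agree with the original $P$, whereas $k_0$ did not before. This contradicts the choice of $P'$.
\end{IEEEproof}

\begin{lemma}\label{lem:inc}
{\it If $s<u$, the exit times of any optimal $u$-plan satisfy}
\[
\sum_{k:\,a^k\le u}\bigl[f^k(x^k)-f^k(\min\{x^k,s+1\})\bigr]\le J_u(z)-J_s(z).
\]
\end{lemma}
\begin{IEEEproof}
Delete the loads that arrive after $s$, and defer every remaining load with $x^k>s$. This gives an $s$-plan, whose cost is at least $J_s(z)$. The operation lowers the cost by at least the left side.
\end{IEEEproof}

The next lemma is a form of the classical optimality of earliest-deadline-first scheduling. The set $R$ in it need not be known to the algorithm.

\begin{lemma}\label{lem:edf}
{\it Let $\tau^k\in[a^k,d^k]$ be cutoffs, and let $R$ be a set of loads such that, for all $1\le s\le t$,
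\begin{equation}\label{eq:hall}
\bigl|\{k\notin R: s\le a^k,\ \tau^k\le t\}\bigr|\le S[s,t].
\end{equation}
Then step 3 of $M_F$ buys at most $|R|$ units from the grid.}
\end{lemma}
\begin{IEEEproof}
Let $t$ be the last period with a purchase. Call a period \emph{full} if each of its renewable units goes to a load with cutoff at most $t$. Period $t$ is full. Let $[s,t]$ be the longest run of full periods ending at $t$.

If $s>1$, then in period $s-1$ a unit was left unused or went to a load with cutoff above $t$. Hence no load with cutoff at most $t$ was left waiting after that period. It follows, also when $s=1$, that every load served during $[s,t]$ from either source has $s\le a^k$ and $\tau^k\le t$.

There are $S[s,t]+g$ loads served during $[s,t]$, where $g$ is the number of purchases in that interval. By \eqref{eq:hall}, at least $g$ of them belong to $R$. Repeat the argument from the last purchase before $s$. The resulting intervals are disjoint and contain all purchases.
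\end{IEEEproof}

Once $u$ is at least $T$ and every deadline, the planning problem no longer depends on $u$. Call its value $J(z)$. The oracle gains nothing by delaying a load that it sends to the grid, so
\[
J(0)=0,\qquad J(c)=\Lambda[M_o].
\]
The function $J$ is the minimum of finitely many nondecreasing affine functions, one for each plan. At every $z>0$ where it is differentiable, each optimal plan sends exactly $J'(z)$ loads to the grid. Fix such a $z$, which excludes only finitely many values. By \eqref{eq:nest}, the set $R=\bigcup_uR_u$ has $J'(z)$ elements.

{\it Step (i): The lookahead suffices.} If $a^k\le t<d^k$, then
\begin{equation}\label{eq:see}
\bar t\le t+m-1\le a^k+L+m-2=a^k+H.
\end{equation}
Every plan used to define $\tau^k$ is therefore available in period $a^k$. Also $\tau^k\le d^k$, so all deadlines are met.

{\it Step (ii): At most $J'(z)$ units are bought.} Let $k\notin R$ satisfy $s\le a^k$ and $\tau^k\le t$. Then $x^k_{\bar t}\le t$, since otherwise $a^k\le t<x^k_{\bar t}\le d^k$ and the cutoff would exceed $t$. As $k\notin R_{\bar t}$, the plan $P_{\bar t}$ gives $k$ a renewable unit from $[s,t]$. The same plan does this for all such loads, so \eqref{eq:hall} holds. Lemma~\ref{lem:edf} gives the claim.

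{\it Step (iii): The expected waiting cost is at most $\gamma J(z)$.} Load $k$ has waiting cost at most $f^k(\tau^k)$. If $\tau^k>a^k$, put $t=\tau^k-1$ and charge this amount to the review period $u=\bar t$. Then $\tau^k\le x^k_u$ by the definition of the cutoff, and $a^k\ge u-H$ by \eqref{eq:see}.

Apply Lemma~\ref{lem:inc} to $P_u$ with $s=u-H-1$. All summands are nonnegative, and the subtracted term is zero for every load charged to $u$. The total charged to $u$ is thus at most $J_u(z)-J_{u-H-1}(z)$. Each period is a review period with probability $1/m$. The expected waiting cost is therefore at most
\[
\frac1m\sum_{u\ge1}\bigl(J_u(z)-J_{u-H-1}(z)\bigr)=\frac{H+1}{m}J(z).
\]

{\it Step (iv): Averaging over the shadow price.} Steps (ii) and (iii) give
\begin{align*}
\E\Lambda[M_F]&\le\int_0^c\bigl(\gamma J(z)+cJ'(z)\bigr)\frac{\gamma e^{\gamma z/c}}{c(e^\gamma-1)}\,dz\\
&=\frac{\gamma}{e^\gamma-1}\Bigl[e^{\gamma z/c}J(z)\Bigr]_0^c
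=\frac{\gamma}{1-e^{-\gamma}}\Lambda[M_o].
\end{align*}
This proves (a).

{\it Step (v): Lower bounds.} A loss ratio that holds for every input also bounds the ratio of expected losses in a random market. In version 1 of Market II, Table~\ref{tab} gives a lower bound tending to $1/((L+2)q)$ as $T\to\infty$. Letting $q\to0$ proves (b). In Market I with $\ell=1$, the corresponding limit is
\[
\frac{1-(H+1)/r}{1-(1-1/r)^r+1/r},
\]
which tends to $e/(e-1)$ as $r\to\infty$. This proves (c). In both families the supply is independent of the loads, $\mu_n<\mu_s$, and $\sigma\to0$. $\blacksquare$

{\it Proof of Corollary~\ref{cor:err}.} Simulate $M_F$ on the forecast. Serve each correctly forecast load as in the simulation, using the grid if its renewable unit fails to appear. Send other loads to the grid on arrival. This exceeds the simulated loss by at most $c$ per missing unit or unforecast load. The oracle's loss on the forecast exceeds its true loss by at most $c$ per unforecast unit or missing load, because the affected loads can be sent to the grid. Combine these two bounds with (a). $\blacksquare$

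\section*{Appendix B: Proof of Theorem~\ref{thm:soft}}
Fix $z\in(0,\varphi c)$ at which $J$ is differentiable. By \eqref{eq:soft}, any option with exit time after the deadline costs more than $z$. No optimal plan uses such an option. Ignoring the deadlines therefore changes neither $J_t(z)$ nor the set of optimal plans.

{\it Step (i): The replay is an optimal $t$-plan.} With the grid set fixed at $R_t$, the waiting cost of a plan is
\[
\sum_{s=1}^t\int_0^\infty Y_s(\beta)\,d\beta,
\]
where $Y_s(\beta)$ counts the loads with criticality at least $\beta$ that are waiting at the end of period $s$. Let $n_s(\beta)$ count the arrivals of such loads outside $R_t$ in period $s$. Every plan satisfies
\[
Y_s(\beta)\ge\bigl(Y_{s-1}(\beta)+n_s(\beta)-S_s\bigr)^+,
\]
and the replay satisfies this with equality. It thus minimizes every $Y_s(\beta)$ and is optimal. In particular, each $k\in Q_t$ has $d^k>t$.

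{\it Step (ii): The algorithm can keep exactly $Q_t$ waiting.} Compare the replays without $R_{t-1}$ and without $R_t\supseteq R_{t-1}$. A present load remains waiting in period $s$ exactly when at least $S_s$ present loads outrank it. By induction on $s\le t-1$, the waiting set of the second replay is contained in that of the first. Hence every load of $Q_t$ belongs to $Q_{t-1}$ or arrives in period $t$. Starting from $Q_0=\emptyset$, the actual waiting set at the end of period $t$ is therefore $Q_t$. By Step (i), all deadlines are met.

{\it Step (iii): The waiting cost is at most $J(z)$.} Lemma~\ref{lem:inc} with $u=t$ and $s=t-1$ gives $\sum_{k\in Q_t}b^k\le J_t(z)-J_{t-1}(z)$. Sum over $t$.

{\it Step (iv): At most $J'(z)$ units are bought.} Unrolling the recursion in Step (i) gives
\[
|Q_t|=\max_{1\le s\le t+1}\Bigl(\bigl|\{k\notin R_t:s\le a^k\le t\}\bigr|-S[s,t]\Bigr),
\]
where the term for $s=t+1$ is zero. Evaluate this at a maximizer of the formula for $|Q_{t-1}|$ to obtain
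\[
|Q_t|\ge|Q_{t-1}|+n_t-S_t-|R_t\setminus R_{t-1}|.
\]
The number of purchases in period $t$ is $(|Q_{t-1}|+n_t-|Q_t|-S_t)^+$, which is thus at most $|R_t\setminus R_{t-1}|$. These bounds sum to $J'(z)$.

{\it Step (v): Averaging and lower bounds.} We obtain
\begin{align*}
\E\Lambda[M_P]&\le\int_0^{\varphi c}\bigl(J(z)+cJ'(z)\bigr)\frac{e^{z/c}}{c(e^\varphi-1)}\,dz\\
&=\frac{J(\varphi c)}{1-e^{-\varphi}}\le\frac{\Lambda[M_o]}{1-e^{-\varphi}}.
\end{align*}
Market I with $\ell=r-1$ satisfies \eqref{eq:soft} for every $\varphi\le1$ and gives the lower bound $e/(e-1)$ as before. Market III gives $1/(2\varphi)$ as $n\to\infty$. $\blacksquare$

{\it Proof of Corollary~\ref{cor:truth}.} Fix $z$, the supply and the other reports. For any positive reports, Steps (i) and (ii) show that the replay is optimal for the problem without deadlines and that the waiting set is $Q_t$. Let load $k$ report $y$ or $y'<y$, and let $x$ and $x'$ be its exit times in the two replays at a period $t\ge a^k$. Adding the two optimality inequalities gives $(y-y')(x-x')\le0$, so $x'\ge x$. Thus $k\in Q_t$ under $y$ implies $k\in Q_t$ under $y'$.

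The actual waiting time $w(y)$ is therefore nonincreasing. It is zero for $y>z$. Charge the load $c-yw(y)-\int_y^\infty w$. Its net utility is at most
\[
(y-b^k)w(y)+\int_y^\infty w\le\int_{b^k}^\infty w.
\]
Under \eqref{eq:soft} a truthful load is served by its deadline, so it attains the right side, which is nonnegative. Higher reports lead to service no later, so the payment depends only on data available at the time of service. Both conclusions of the corollary use \eqref{eq:soft}, the standing assumption for $M_P$. $\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{thm:root}}
Let $R$ consist of the loads that the oracle sends to the grid or serves after their cutoffs. Each contributes at least $c\sqrt\varepsilon$ to $\Lambda[M_o]$. The oracle gives every other load a renewable unit in $[a^k,\tau^k]$, so \eqref{eq:hall} holds. Lemma~\ref{lem:edf} yields
\[
\Lambda[M_C]\le c\sqrt\varepsilon\,N+c|R|\le c\sqrt\varepsilon\,N+\Lambda[M_o]/\sqrt\varepsilon.
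\]
Taking expectations proves the upper bound.

For the lower bound, take version 2 of Market II with $L=2$, $q=\sqrt\varepsilon/2$ and $T\ge\max\{10,2/\varepsilon\}$. Here $\E N=2\eta T$. By Table~\ref{tab}, $\varepsilon_o\le2q^2+1/T\le\varepsilon$, and every algorithm without lookahead has relative loss at least $(q/2)(1-2/T)\ge\sqrt\varepsilon/5$. $\blacksquare$

\section*{Appendix D: Derivation of Table~\ref{tab}}
{\it Market I, oracle.} Consider an extra load, $\xi_t=1$. Send it to the grid if $t>T-r$ or if another extra load arrives in $(t,t+r)$. The latter event has probability at most $rp^2=p$.

Otherwise, let $j$ be the least index in $\{0,\dots,r-1\}$ with $\zeta_{t+j}=1$, or $j=r$ if there is none. If $j=r$, use the grid. If $j<r$, carry a backlog of one load until period $t+j$, always serving the older load first. No load waits more than one period, and the intervals used for different extra loads are disjoint. In both cases the cost is $pcj$, whose mean is
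\[
pc\sum_{i=1}^r(1-p)^i\le c\bigl(1-(1-p)^r\bigr).
\]
Summing over $t$ gives the entry.

{\it Market I, online.} Let $G_t$ be the number of purchases in period $t$. Define $X_t=\xi_t=0$ for $t\le0$, and
\[
X_t=(X_{t-1}+\xi_t-\zeta_t-G_t)^+\quad\text{for }1\le t\le T.
\]
By induction, at least $X_t$ loads are waiting at the end of period $t$. Considering separately whether $X_{t-1}+\xi_t$ is zero or positive shows that
\[
X_t\ge X_{t-1}+\xi_t-G_t-\zeta_t(X_{t-1}+\xi_t).
\]
Loads still waiting after period $T$ must use the grid. Summing over $t\le T$ therefore gives
\[
G\ge\sum_t\xi_t-\sum_t\zeta_t(X_{t-1}+\xi_t).
\]
Next, $X_{t-1}+\xi_t\le X_{t-H-1}+\sum_{i=t-H}^t\xi_i$. The right side is independent of $\zeta_t$, because decisions up to period $t-H-1$ use only data up to period $t-1$. Hence
\[
\E G\ge p^2T-(H+1)p^3T-p\sum_{t<T}\E X_t.
\]
The waiting cost is at least $pc\sum_{t<T}X_t$. Adding its expectation to $c\,\E G$ gives the entry.

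{\it Market II, oracle.} Loads with window $0$ use the unit of their own period. Consider a pair in period $t$. If $t>T-L$ or another pair arrives in $(t,t+L]$, give the unit to $B$ and send $A$ to the grid. The latter event has probability at most $L\eta=q^L$.

Otherwise the pair has the open periods in $(t,t+L]$ to itself, and there are three cases.
\begin{itemize}
\item If one of $t+1,\dots,t+L-1$ is open, serve $B$ at once and $A$ in that period, at no loss.
\item If these periods are blocked and $t+L$ is open, serve $A$ at once and $B$ in period $t+L$. The loss is $Lqc$, and the probability is at most $q^{L-1}$.
\item If all $L$ periods are blocked, serve $B$ at once and send $A$ to the grid. The loss is $c$, and the probability is $q^L$.
\end{itemize}
A pair with $t\le T-L$ thus has expected loss at most $(L+2)q^Lc$. Summing over $t$ gives the entry.

{\it Market II, online.} For $t\le T-L$, consider the event that a pair arrives in period $t$ and periods $t+1,\dots,t+L-2$ are blocked. It has probability $\eta q^{L-2}$. Given this event, the decision in period $t$ is independent of period $t+L-1$, because $H\le L-2$.

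If $B$ does not receive the renewable unit of period $t$, it contributes at least $qc$ to the loss. If it does, then period $t+L-1$ is also blocked with probability $q$. In that case $A$, or a load with window $0$ in this run of blocked periods, must use the grid. Either way, the conditional expected loss is at least $qc$. The loads charged for different pairs are distinct, since a run of blocked periods directly follows at most one pair. Summing over $t$ gives the entry.

{\it Market III, oracle.} On input $i$, serve loads $1,\dots,i-1$ on arrival, load $0$ in period $a^i$, and load $i$ in period $d^i$. Only two loads wait, and each costs less than $\varphi c$.

{\it Market III, online.} Fix the algorithm's random choices. Call $i$ \emph{good} if the loss on input $i$ is less than $c$. On a good input nothing is bought, so all $i+1$ units are used. Only load $i$ can use the unit of period $d^i$, so it waits until then.

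Every input $i'>i$ coincides with input $i$ before period $a^{i+1}$. If $i$ is good, load $i$ therefore waits at least until $a^{i+1}$ on input $i'$ as well. This costs at least
\[
\varphi c\,\frac{a^{i+1}-a^i}{d^i-a^i+1}\ge\varphi c\,\frac{\frac34K4^{n-i}}{K(4^{n-i}+1)}\ge\frac{\varphi c}{2}.
\]
Applying this with $i'$ equal to the largest good index shows that there are at most $1+2/\varphi$ good indices. The average loss is thus at least $c(1-(1+2/\varphi)/n)$. Averaging over the algorithm's random choices gives the entry. $\blacksquare$

\end{document}
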